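# Diffusion Cosegmentation of M Images Has Approximation Ratio Θ(M) under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

CoSand, due to Kim, Xing, Fei-Fei and Kanade, cosegments M images by placing up to K labels. Each label puts one heat source in every image, and these sources are hot when their features agree. For one image, greedy selection achieves a constant fraction of the maximum temperature. We show that no such guarantee extends to cosegmentation. For every constant C there is a fixed M for which approximation within a factor C is NP-hard on general image graphs, although each greedy round can then be solved exactly. Under the Small-Set Expansion Hypothesis, the problem is hard within M − 1 − ε for every fixed M ≥ 3, even for grayscale images on 8-connected pixel grids. A randomized polynomial-time (4 + ε)M-approximation matches this bound up to a constant. If an image may omit a label, the ratio 16 + ε is achievable in randomized polynomial time for every fixed M.

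## 1. Introduction

Kim et al. [9] model segmentation as the placement of K heat sources that maximize the total temperature of an image. They prove that this objective is submodular, so greedy selection attains 1 − 1/e of the optimum. For cosegmentation, they tie the temperature of the k-th source in each image to its similarity with the k-th sources in the other images. They state that a constant factor is retained if each greedy round, step 5 of their Algorithm 1, is solved exactly.

This paper asks what guarantee is possible for the coupled objective. The difficulty is that *a label that is useful in one image must still be placed in all the others, where it is cold and drains heat.* We show that finding harmless positions for these cold sources is intractable. Under the Small-Set Expansion Hypothesis (SSEH), no efficient algorithm improves by more than a constant, in the worst case, on heating one image and disregarding the temperatures of the rest. The single-image theorems of [9] are unaffected.

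### 1.1. Relations to Previous Work

**Temperature maximization:** For one graph, Boyd et al. [2] prove NP-hardness of approximation within some constant above one. We know of no earlier lower bound for the coupled objective that grows with M. Table 1 compares the results.

**Unequal temperatures:** Choosing sources with prescribed unequal temperatures in one graph is a case of assortment optimization under the Markov chain choice model. Désir et al. [3] give a (2 + ε)-approximation and show that natural greedy rules fail. Mixtures of choice models are known to be much harder [4]. There, all components face the same assortment, whereas here each image can put an unwanted source anywhere.

**Techniques:** Our reductions start from small-set expansion [12] and label cover [1, 14]. The connection between small-set expansion and Dirichlet energy appears in [13], and encoding labels by partitions follows Feige [5]. Our algorithm uses multiplicative weights [6] with a smoothness analysis in the manner of [15, 17]. It also borrows the half-value bid for first-price auctions; see [16]. Letting images omit labels was proposed, for a different objective, by Kim and Xing [8].

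| Work | Setting | Achievable ratio | Hard ratio |
|---|---|---|---|
| [9], [2] | One graph, equal temperatures | e/(e − 1) | Some constant above 1 |
| Theorems 1, 3(a) | M images | (4 + ε)M | M − 1 − ε (SSEH) |
| Theorem 2 | M images | | Unbounded as M grows (NP-hard) |
| Theorem 3(b) | Fixed M, labels may be omitted | 16 + ε | |

Table 1. Approximation ratios for temperature maximization.

### 1.2. Summary of Contributions

(1) Assuming SSEH, we prove a lower bound of M − 1 − ε on 8-connected grayscale images. Assuming only P ≠ NP, we rule out any ratio independent of M on general graphs.

(2) We give a randomized (4 + ε)M-approximation. Greedy selection, in contrast, can lose a factor proportional to K on two images.

(3) We trace the loss to the rule that every label appears in every image. Without that rule, the same algorithm achieves 16 + ε for every fixed M.

## 2. Coupled Diffusion

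### 2.1. The Optimization Problem

Image i is a graph on a pixel set $V_i$, with a candidate set $L_i\subseteq V_i$ and a nonempty set $N(i)$ of other images. Pixels have features $\mathbf g(x)$ and affinities $f(x,y)=\exp(-\beta\|\mathbf g(x)-\mathbf g(y)\|^2)$. An edge has conductance $d_{xy}=f(x,y)$, and a pixel has dissipation $z_x>0$. Within an image, write

$$(Au)(x)=z_xu(x)+\sum_y d_{xy}\,(u(x)-u(y)),\qquad |u|=\sum_x u(x).$$

A *label* is a tuple in $L_1\times\dots\times L_M$. A *placement* consists of $K'\le K$ labels $(s_{1k},\dots,s_{Mk})$, no two of which share a pixel. Its value, the objective of Eq. (6) in [9], is

$$F=\sum_i|u_i|,\qquad u_i(s_{ik})=\frac1{|N(i)|}\sum_{j\in N(i)}f(s_{ik},s_{jk}),\qquad Au_i=0\text{ at all other pixels}. \tag{1}$$

OPT denotes the maximum value. We call an instance *standard* if $L_i=V_i$, each $N(i)$ contains all other images, and all $z_x$ equal one number z.

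Multiplying all conductances and dissipations by one factor leaves the diffusion unchanged, so we may measure them in any unit. Each temperature is a ratio of polynomials in the conductances, dissipations and affinities, with nonnegative coefficients and degree linear in the number of pixels (the matrix-forest theorem). Real parameters can therefore be rounded to polynomially many bits with negligible relative error.

We use the *maximum principle* throughout: if $w\ge0$ on a set S and $Aw\ge0$ off S, then $w\ge0$.

Fix a source set S in an image with pixel set V. Let $u^s$ be the temperature when $s\in S$ is held at 1 and the other sources at 0. The *weight* of s is $h(s)=|u^s|$. Let $e_x$ be the temperature when x is the only source and is held at 1, and put $U(x)=|e_x|$.

Define $\varphi=1-\sum_su^s$. Thus $\varphi(y)$ is the probability that a random walk from y is killed before it hits S, where the walk moves in proportion to conductance and is killed in proportion to dissipation.

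**Lemma 1 (Weights).**

(a) Source temperatures $\theta_s$ give total temperature $\sum_s\theta_sh(s)$. Moreover, $0\le h(s)\le U(s)$ and $\sum_sh(s)\le|V|$.

(b) If $Aw\ge0$, then $\sum_sh(s)w(s)\le|w|$.

(c) If the dissipation is uniform, then

$$h(s)=1+\frac1z\sum_yd_{sy}\varphi(y),\qquad \sum_{\{x,y\}}d_{xy}(\varphi(x)-\varphi(y))^2\le z|V|. \tag{2}$$

*Proof.* Part (a) follows from linearity and the maximum principle. The maximum principle also gives $\sum_sw(s)u^s\le w$, which proves (b).

For (c), note that $\varphi=0$ on S and $A\varphi=z$ off S. By symmetry of A,

$$0=\varphi^{\top}Au^s=(u^s)^{\top}A\varphi=z(h(s)-1)-\sum_yd_{sy}\varphi(y).$$

The sum of squares in (2) is at most $\varphi^\top A\varphi=z|\varphi|\le z|V|$. ∎

### 2.2. Example: Greedy Selection on Two Images

Let $K\ge3$. Each of two images has a *body*, which is a path of N pixels with one common feature, and K *ports*, which are leaves attached to the body. All ports have feature $0\in\mathbb R^2$. Choose the two body features so that their mutual affinity is $2/K$ and each port edge has conductance $Nz/K$. Let $z\to0$, so that heat spreads within a body much faster than it enters or leaves through ports and dissipation.

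In the limit, a single body–body label has value at least $4N/K$. A port–port label has value at most $2N/(K+1)+2K$, and a mixed label has value 0. For large N, an exact first round therefore chooses a body–body label.

From then on both bodies have temperature at most $2/K$, so the final value is at most $4N/K+2K$. Using K port–port labels instead heats both bodies to 1/2 and gives value at least N. The ratio thus approaches at least $K/4$.

## 3. Lower Bounds

In this section M is fixed, so a greedy round can be solved exactly by enumeration. The reductions use two kinds of image. *Payers* account for almost all the value, and *palettes* supply the matching features that make sources hot.

### 3.1. A Linear Lower Bound

Let W be the adjacency matrix of a regular graph on X, scaled to have row sums 1. Write $W(S,T)=\sum_{x\in S,y\in T}W_{xy}$. SSEH [12] asserts that for every $\eta>0$ there is a $\delta>0$ such that, with $q=\delta|X|$, it is NP-hard to distinguish the following cases.

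- **Yes:** some set $S^*$ of size q has $W(S^*,X\setminus S^*)\le\eta q$.
- **No:** every set S of size q has $W(S,S)\le\eta q$.

We may assume that q is large. A random q-set has expected internal weight at least $\delta q/2$, so we may also assume $\delta\le2\eta$.

**Theorem 1 (Linear Hardness).** Assume SSEH. For every fixed $M\ge3$ and $\varepsilon>0$, it is NP-hard to approximate OPT within $M-1-\varepsilon$. This holds for standard instances on rectangular 8-connected pixel grids with scalar features.

*Proof.* Put $m=M-1$ and assume $\varepsilon<1$. Choose $\gamma>0$ with $18m^2\sqrt\gamma<\varepsilon/(4m)$, and put $b=\lceil54m^2/\sqrt\gamma\rceil$. Then choose $\eta\le\gamma$ so that

$$b^2\eta\le\frac{\varepsilon}{4m},\qquad \frac{\sqrt\gamma}{2\eta}\ge\frac{m(m+2)}\varepsilon .$$

We measure conductance and dissipation in units of $e^{-9\beta}$, where β is a sufficiently large polynomial in the input size. In these units:

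- A gray-level difference of at most 2 gives conductance at least $e^{5\beta}$.
- A difference of at least 4 gives conductance at most $e^{-7\beta}$.
- Each conductance prescribed below is realized by a difference in $[2.9,3.1]$.

Set $z=\sqrt\gamma\,\delta\le\gamma$ and $\rho=\gamma/z\ge m(m+2)/\varepsilon$.

**Building a payer.** Let $X=\{1,\dots,|X|\}$. For each $x\in X\cup\{0\}$ there is a *strand* with base gray level $10x$. In every row, the first $|X|+1$ columns hold one pixel of each strand. Consecutive rows have the same order of strands or differ by one adjacent transposition. Each strand is therefore 8-connected.

To *link* a strand $x\in X$ to a strand y, bring x to column 1 and y to column 2, and freeze the order. Over successive rows, move the level of x in unit steps toward that of y until they differ by 4. Insert one pixel whose difference from y lies in $[2.9,3.1]$, then retrace the steps. This pixel touches three pixels of y, and its level determines the total conductance of these three edges.

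Let H be the number of rows used to link every pair $x\ne y$ with $W_{xy}>0$, and to link every $x\in X$ to strand 0. This number is polynomial. Give the links total conductances $HW_{xy}$ and $H\gamma$, respectively. All other edges between different strands have conductance at most $e^{-7\beta}$.

Put $\kappa=qH$ and $p=\lfloor\kappa/m\rfloor$. Let strand 0 come last in the first row, and append a panel of $4q+1$ columns at level 0. Turn p pairwise nonadjacent interior pixels of the panel into *ports*. Their common level is near −3, chosen so that the eight edges of a port have total conductance γ. The rest of the panel, together with strand 0, is the *hub*.

The payer has $n_1\le|X|H+6\kappa\le2|X|H$ pixels, so

$$z|X|H=\sqrt\gamma\,\kappa,\qquad zn_1\le2\sqrt\gamma\,\kappa. \tag{3}$$

The hub and each strand are connected by edges of conductance at least $e^{5\beta}$. By (2), for any source set, φ varies on each of them by at most $n_1\sqrt{zn_1e^{-5\beta}}\le\sqrt\gamma/4$.

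**The instance.** Take m copies of the payer, shifted in gray level so that their ranges are at least 3 apart. Add one palette: a single row containing p pixels at the port level of each payer. Set $K=mp$.

Call a source in a payer *matched* if it is a port and its label occupies a palette pixel of the same level. Each label has at most one matched source. A matched source has temperature between $1/m$ and $1/m+e^{-8\beta}$. Any other source in a payer has temperature at most $e^{-8\beta}$. The palette contributes at most $mp$. Lemma 1 therefore gives

$$0\le F-\frac1m\sum_{s\text{ matched}}\bigl(1+\rho\,\bar\varphi(s)\bigr)\le mp+1, \tag{4}$$

where $\bar\varphi(s)$ is the mean of φ over the eight hub pixels adjacent to s.

**Yes case.** Match all $mp$ ports. In each payer, put the other $(m-1)p\le\kappa$ sources on the strands of $S^*$.

The function $u=1-\varphi$ minimizes $u^\top Au$ among functions equal to 1 on the sources, and $u^\top Au=z|u|$. Compare it with the indicator of the ports and the strands of $S^*$. Bounding the total of the negligible conductances by γκ, we obtain

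$$z|u|=u^\top Au\le2z\kappa+\eta\kappa+\gamma\kappa+\gamma p+\gamma\kappa\le6\gamma\kappa .$$

By (3), the mean of u over the strands of X is at most $6\sqrt\gamma$. The hub links have total conductance $\gamma H|X|$, so the mean absolute difference of u across them is at most $\sqrt{6\delta}<3.5\sqrt\gamma$. Adding the variation within a strand and within the hub gives $u\le10\sqrt\gamma\le\varepsilon$ on the hub. By (4), $F\ge(1-\varepsilon)p\rho$.

**No case.** We claim that if $K'>(1+\varepsilon)p$, then $\varphi\le1/m$ on the hub of every payer.

Suppose this fails in some payer. Its hub then contains no source, so more than εp sources lie on strands of X. The set $C\subseteq X$ of strands containing a source satisfies $|C|\ge\varepsilon p/H\ge\varepsilon q/(2m)$.

Let $Y\supseteq C$ be the set of strands in X on which φ is at most $1/(2m)$ somewhere. Across the links from Y to the hub, and from C to $X\setminus Y$, the function φ changes by at least $1/(3m)$. By (2) and (3),

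$$\gamma|Y|\le18m^2\sqrt\gamma\,q,\qquad W(C,X\setminus Y)\le18m^2\sqrt\gamma\,q.$$

The first inequality lets us split Y into at most b parts of size at most $q/2$. Any two parts lie in a common q-set, so $W(Y,Y)\le b^2\eta q$. Hence

$$|C|=W(C,X)\le\bigl(b^2\eta+18m^2\sqrt\gamma\bigr)q<\frac{\varepsilon q}{2m}.$$

This contradiction proves the claim.

Thus either there are at most $(1+\varepsilon)p$ matched sources, or there are at most $mp$ and each has $\bar\varphi\le1/m$. In both cases (4) gives

$$F\le\frac{(1+\varepsilon)p\rho}{m}+(m+2)p\le\frac{(1+2\varepsilon)p\rho}m .$$

The gap is at least $m(1-\varepsilon)/(1+2\varepsilon)$. Rescaling ε completes the proof. ∎

### 3.2. No Constant Ratio unless P = NP

We now remove SSEH, at the cost of the linear rate.

**Theorem 2 (NP-Hardness of Every Constant).** For every C there is an M such that approximating OPT within C is NP-hard on standard instances with M images, general image graphs, and features in $\mathbb R^2$.

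We use the hardness of label cover [1, 14]. For every $\delta>0$ there is an alphabet Σ for which the following problem is NP-hard. The input is a biregular bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ on each edge. A labeling of the vertices satisfies e if $\pi_e$ sends its left label to its right label. One must distinguish instances where all edges can be satisfied from those where at most a δ fraction can.

A *word system* has a set Z of variables and p constraints. Each constraint consists of variables $(\xi_1,\dots,\xi_r)$ and a list of Λ words in $[\Gamma]^r$. For each position t, every variable occurs as $\xi_t$ in exactly $p/|Z|$ constraints.

**Lemma 2.** For every $\varepsilon\in(0,1)$ and $\Gamma\ge2$ there are r and Λ for which it is NP-hard to distinguish the following word systems.

- **Yes:** under some assignment $Z\to[\Gamma]$, every constraint reads one of its words.
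- **No:** for all $\psi_1,\dots,\psi_r:Z\times[\Gamma]\to[0,1]$, each of mean at most ε, at most an $\varepsilon/\Gamma$ fraction of the constraints have a word ℓ with $\frac1r\sum_t\psi_t(\xi_t,\ell_t)>5\varepsilon$.

*Proof.* Start from label cover with $\delta=\varepsilon^3/\Gamma$. A variable is a pair $(v,\chi)$, where v is a right vertex and χ is any map $\Sigma\to[\Gamma]$.

A *block* consists of a left vertex, a sequence of $r_0=\lceil|\Sigma|/\varepsilon^2\rceil$ edges $e_t$ at that vertex, and maps $\chi_1,\dots,\chi_{r_0}$. Repetitions are allowed. Its variables are $(v_t,\chi_t)$, where $v_t$ is the right end of $e_t$. For each $a\in\Sigma$ it has the word $(\chi_t(\pi_{e_t}(a)))_t$.

The constraints are all concatenations of $R=\lceil\Gamma/\varepsilon^3\rceil$ blocks, with all concatenations of their words. A satisfying labeling σ gives the Yes assignment $(v,\chi)\mapsto\chi(\sigma(v))$.

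For the No case, consider one of the R block positions, and let ψ be the average of its $r_0$ functions. Define

$$\alpha_v=\mathbb E_{\chi,\ell}\,\psi((v,\chi),\ell),\qquad \alpha_v(a)=\mathbb E_\chi\,\psi((v,\chi),\chi(a)).$$

For $a\in\Sigma$, the functions $\Gamma\,\mathbf 1[\chi(a)=\ell]-1$ of $(\chi,\ell)$ are orthogonal and have mean square $\Gamma-1$. Bessel's inequality gives $\sum_a(\alpha_v(a)-\alpha_v)^2\le\Gamma$. The list $\{a:\alpha_v(a)>\alpha_v+\varepsilon\}$ thus has at most $\Gamma/\varepsilon^2$ members.

Any left labeling projects into these lists on at most a $\delta\Gamma/\varepsilon^2=\varepsilon$ fraction of the edges. Otherwise, random right labels from the lists would satisfy more than a δ fraction. Since $\mathbb E_v\alpha_v\le\varepsilon$, the average over left vertices of $\max_a\mathbb E_e\,\alpha_v(\pi_e(a))$ is at most 3ε.

Given the left vertex and a, the score $\frac1{r_0}\sum_t\psi_t(\xi_t,\ell_t)$ of the corresponding word has mean $\mathbb E_e\,\alpha_v(\pi_e(a))$ and variance at most $1/r_0$. The best score of a random block therefore has mean at most $3\varepsilon+\sqrt{|\Sigma|/r_0}\le4\varepsilon$.

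The R blocks are independent. By Chebyshev's inequality, the average of their best scores exceeds 5ε with probability at most $1/(R\varepsilon^2)\le\varepsilon/\Gamma$. ∎

*Proof of Theorem 2.* Explicit bipartite expanders [11] give an absolute integer $c\ge2$ with the following property. For any finite set X, one can construct a bipartite graph $\mathcal W$ with X inside one side, at most $c|X|$ vertices, degrees at most c, and Laplacian spectral gap at least $1/c$.

Fix $\varepsilon\in(0,1)$ and put $\zeta=\varepsilon^3/(7c^2)$. Choose T with $(c/(c+\zeta))^T\le1/4$, and put $\Gamma=2c^T$. Take a word system from Lemma 2 and build $\mathcal W$ for $X=Z\times[\Gamma]$. Set

$$Q=\lceil2c\Gamma/\zeta+(\Gamma+\Lambda)/\varepsilon\rceil,\qquad K=Qp,\qquad B=\lceil2K/|\mathcal W|\rceil.$$

Since $|\mathcal W|\le K$, we have $2K\le B|\mathcal W|\le3K$.

**The instance.** Take Q copies of the word system. An *item* is a triple (copy, constraint, listed word). For each copy and each $t\in[r]$ there is a payer with the following parts.

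- Each vertex of $\mathcal W$ becomes a *lot* of B pixels. Adjacent lots are completely joined by edges of conductance $1/B$.
- A *hub* pixel is joined to every lot pixel with conductance ζ. It also has $\lceil6\zeta K/z\rceil$ leaves, called the *reservoir*, attached with a very large conductance $1/\omega$.
- Each constraint and symbol $a\in[\Gamma]$ has a *pad* pixel, joined to every pixel of the lot $(\xi_t,a)$ with conductance $1/B$.
- Each item of this copy, with word ℓ, has a leaf joined with conductance 1 to the pad of its constraint and the symbol $\ell_t$.

Add $\lceil2Q^2r/\varepsilon\rceil$ palettes, each a path with one pixel per item. The total number M of images depends only on ε.

Let $n'$ be the number of pixels of a payer outside its reservoir. This number does not depend on z. We take z to be a sufficiently small inverse polynomial, so that the size $n_1$ of a payer satisfies $zn_1\le7\zeta K\le K$.

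To realize these conductances, take $\beta=1$ and the unit $\omega=e^{-D^2}$, with D a sufficiently large polynomial. Conductance d then corresponds to feature distance $\sqrt{D^2-\ln d}$. Assign features in the plane as follows.

- Lots on the side containing X lie at the origin.
- The other lots and the hub lie at two points of the left half-plane, completing the required, nearly equilateral, triangle. The reservoir shares the hub's feature.
- All pads lie at the required point of the positive horizontal axis.
- Items are evenly spaced on the right half of the circle of radius D about that point. An item has the same feature in all images containing it.

For large D, an item has affinity at most $\varepsilon/(2Q)$ with every other feature.

**Yes case.** For each copy and constraint, use one label for the word that the assignment reads. Place it on that item in all palettes and in the r payers of the copy. These sources have temperature at least 1/2.

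The assignment selects $|Z|$ lots, and at most $|Z|c^T\le|\mathcal W|/2$ lots are at distance less than T from them. The other lots contain at least K pixels. Put the remaining sources of each payer there.

Consider a walk from the pad of an item source. We bound its chance of avoiding all sources in three stages.

1. With probability at least 1/2, it is killed or enters its selected lot before hitting that source.
2. A lot pixel has total conductance at most $p/(|Z|B)\le c\Gamma/(2Q)\le\zeta/4$ to pads. The walk thus leaves the lots through a pad with probability at most 1/4. It takes T consecutive steps between lots with probability at most 1/4. So with probability at least 1/2, it is killed or reaches the hub without meeting a source.
3. Each reservoir leaf adds effective dissipation at least $z/2$ at the hub, for a total of at least $3\zeta K\ge\zeta B|\mathcal W|$. From the hub, the walk is killed before reentering a lot with probability at least 1/2.

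Hence $\varphi\ge1/8$ at the pad, and (2) gives $zF\ge Kr/16$.

**No case.** Let $y_{k\iota}$ be the fraction of palettes in which label k occupies item ι, so that $\sum_\iota y_{k\iota}=1$. For a source s of label k in a payer, put $y_s=y_{k\iota}$ if s is the pixel of item ι, and $y_s=0$ if s is not an item. The temperature of s is at most $y_s+\varepsilon/Q$. By Lemma 1(a), the terms $\varepsilon/Q$ contribute at most $\varepsilon Kr$ to $zF$ over all Qr payers.

In each payer, let $\psi(x)$ be the mean of φ over the lot $x\in X$. Suppose a pad attached to x carries $j\ge1$ item sources. Summing $A\varphi=z$ over the pad and its other leaves gives

$$(j+1)\,\varphi(\text{pad})\le\psi(x)+zn'.$$

This also holds if the pad is itself a source. By (2), each of these item sources has weight at most $1+n'+\psi(x)/(zj)$. For small z, the terms $1+n'$ and all palette pixels together contribute at most $\varepsilon Kr$ to $zF$. Writing $x_s$ and $j_s$ for the lot and count belonging to s, we obtain

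$$zF\le2\varepsilon Kr+\sum_{\text{item sources }s\text{ in payers}}\frac{y_s\,\psi(x_s)}{j_s}. \tag{5}$$

Each item occurs in r payers. If $K'\le2\varepsilon K$, the sum in (5) is therefore at most $2\varepsilon Kr$.

Now suppose $K'>2\varepsilon K$. We show that ψ has mean at most ε in every payer. A payer has only $p(\Gamma+\Lambda)\le\varepsilon K$ pads and items, so one of two cases applies.

- *At least εK lot pixels are sources.* The graph on the lot pixels has spectral gap at least $1/c$, because its Laplacian eigenvalues are those of $\mathcal W$ and degrees of $\mathcal W$. A function vanishing on a fraction ν of its domain has variance at least ν times its mean square. By (2), the mean of $\varphi^2$ over all lot pixels is at most $7c\zeta/\varepsilon$. Over the lots of X it is at most $7c^2\zeta/\varepsilon=\varepsilon^2$.
- *The hub or a reservoir pixel is a source.* By (2), $\varphi(\text{hub})\le\sqrt{K\omega}\le\varepsilon/2$. Let G be the inverse of A with the hub and reservoir rows and columns deleted. A walk from a lot pixel x is killed before reaching the hub with probability $z\sum_{x'}G_{xx'}\le zn'G_{xx}\le zn'/\zeta\le\varepsilon/2$. Here $G_{xx}\le1/\zeta$ because of the edge from x to the hub. So $\varphi\le\varepsilon$ on every lot.

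Apply Lemma 2 to the r payers of each copy. In total, at most $\varepsilon K/\Gamma$ constraints have a word scoring above 5ε. Each has Γr pads, and each pad contributes at most 1 to the sum in (5). These constraints thus contribute at most $\varepsilon Kr$.

Every other item ι contributes at most $5\varepsilon r\,y_{k\iota}$ through label k, for a total of at most $5\varepsilon Kr$. Hence $zF\le8\varepsilon Kr$.

The gap is at least $1/(128\varepsilon)$, which exceeds C for small ε. ∎

## 4. A Matching Algorithm

In a *partial placement*, a label may be absent from some images, and the corresponding affinities in (1) count as zero. Let $\mathrm{OPT}_{\rm part}$ be the best value of a partial placement.

**Theorem 3 (Approximation).** Allow arbitrary nonnegative conductances and affinities, positive dissipations, and nonempty sets $L_i$ and $N(i)$. Let $\varepsilon>0$.

(a) A randomized algorithm, polynomial in the input size and $1/\varepsilon$, finds a placement of expected value at least $\mathrm{OPT}/((4+\varepsilon)M)$.

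(b) For each fixed M, such an algorithm finds a partial placement of expected value at least $\mathrm{OPT}_{\rm part}/(16+\varepsilon)$.

### 4.1. Discarding Cold Sources in a Single Image

An *offer* is a pair $(x_k,\tau_k)$ of a pixel and a temperature $\tau_k\ge0$. The *envelope* of a list of offers is the least function w with $Aw\ge0$ and $w(x_k)\ge\tau_k$ for all k. These conditions imply $w\ge0$ and are preserved by pointwise minima. The envelope therefore exists, and it is found by the linear program that minimizes $|w|$.

**Lemma 3 (Envelopes).** Let $w^{-k}$ be the envelope with offer k removed.

(a) The envelope w is the temperature produced by a subset of the offers at distinct pixels.

(b) $\sum_kU(x_k)\,\bigl(\tau_k-w^{-k}(x_k)\bigr)_+\le|w|$.

*Proof.* Call x *active* if $(Aw)(x)>0$. At an active pixel, w equals the temperature of some offer there, since otherwise $w(x)$ could be lowered. Keeping one such offer per active pixel proves (a).

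Since $Ae_x$ is a positive multiple of the indicator of x, we can write $w=\sum_x\mu_xe_x$ with $\mu\ge0$ supported on the active pixels. Then $|w|=\sum_x\mu_xU(x)$.

Fix k and let $x=x_k$. At every active pixel other than x we have $w-\mu_xe_x\le w\le w^{-k}$. Off those pixels, $A(w-\mu_xe_x)=0$. The maximum principle gives $w-\mu_xe_x\le w^{-k}$ everywhere, and in particular $\tau_k-w^{-k}(x)\le\mu_x$.

The left side is positive only if k is the unique hottest offer at x. Multiplying by $U(x)$ and summing proves (b). ∎

### 4.2. Coordinating the Images

Fix a set P of images whose temperatures we will count, and call the others *helpers*. For a partial placement O with source weights $h_{ik}$, define

$$F^P(O)=\sum_k\sum_{i\in P}\ \sum_{j\in N(i)\setminus P}\frac{h_{ik}\,f(s_{ik},s_{jk})}{|N(i)|},$$

omitting terms with an absent source.

**Actions and bids:** An *action* a consists of a label s and a number $\lambda_i\in[0,U(s_i)]$ for each $i\in P$. We require $\lambda_i$ to be a multiple of $U(s_i)/\lceil K/\varepsilon\rceil$. For its pixel in helper j, the action bids

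$$v_j(a)=\sum_{i\in P:\ j\in N(i)}\frac{\lambda_if(s_i,s_j)}{|N(i)|}.$$

Put $b=\max_a\sum_jv_j(a)$. A single label achieves value at least b, so $b\le\mathrm{OPT}$.

**From actions to a placement:** Let $\mathbf a$ be a list of at most K actions. Award each requested helper pixel y to its highest bidder, taking the earliest in case of a tie. Let $\pi(y)$ be the winning bid, or 0 if there is none, and put $\Pi(\mathbf a)=\sum_y\pi(y)$.

In image $i\in P$, action k offers at $s_{ik}$ the temperature

$$\tau_{ik}=\frac1{|N(i)|}\sum_{j\in N(i)\setminus P:\ k\text{ wins }s_{jk}}f(s_{ik},s_{jk}).$$

Let $w_i$ be the envelope of these offers, and put $\Phi(\mathbf a)=\sum_{i\in P}|w_i|$. Keep the awarded helper pixels and the offers selected by Lemma 3(a). This gives a partial placement whose source temperatures in P are at least the offered ones. Its images in P thus have total temperature at least $\Phi(\mathbf a)$.

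The *payoff* of a further action a against the list is

$$g(a\mid\mathbf a)=\frac12\sum_{j\notin P}v_j(a)\,\mathbf 1[v_j(a)>\pi(s_j)]-\sum_{i\in P}\lambda_iw_i(s_i). \tag{6}$$

Since $w_i\le\sum_k\tau_{ik}e_{s_{ik}}$, we have $\Phi\le Kb$. Lemma 1(b), applied to a single source, bounds the last sum in (6) by Φ. Hence $|g|\le Kb$.

**Lemma 4 (Payoff Bounds).**

(a) Let $\mathbf a$ have K actions, and let $\mathbf a_{-k}$ omit the k-th. Then

$$\sum_kg(a_k\mid\mathbf a_{-k})\le\Phi(\mathbf a)-\tfrac12\Pi(\mathbf a).$$

(b) For every partial placement O there are actions $o_1,\dots,o_K$ such that, for every list $\mathbf a$,

$$\sum_kg(o_k\mid\mathbf a)\ge\tfrac12\bigl(F^P(O)-\varepsilon b\bigr)-\tfrac12\Pi(\mathbf a)-\Phi(\mathbf a).$$

*Proof.* (a) The winning bids of action k in $\mathbf a$ sum to $\Pi_k=\sum_i\lambda_{ik}\tau_{ik}$, and $\sum_k\Pi_k=\Pi(\mathbf a)$. A bid of k that exceeds the price in $\mathbf a_{-k}$ wins in $\mathbf a$. Removing k can only raise the offers of the other actions, so the envelopes of $\mathbf a_{-k}$ dominate the functions $w_i^{-k}$. Therefore

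$$g(a_k\mid\mathbf a_{-k})\le\sum_{i\in P}\lambda_{ik}\bigl(\tau_{ik}-w_i^{-k}(s_{ik})\bigr)-\tfrac12\Pi_k .$$

Sum over k, using $0\le\lambda_{ik}\le U(s_{ik})$ and Lemma 3(b).

(b) Use the labels of O, with $\lambda_{ik}$ equal to $h_{ik}$ rounded down. Rounding loses at most $\varepsilon b/K$ in the bids of each label. Fill absent entries arbitrarily, with $\lambda=0$ in images of P, and pad to K actions with $\lambda=0$.

For each helper pixel present in O, use $v\,\mathbf 1[v>\pi]\ge v-\pi$. These pixels are distinct, so their prices sum to at most $\Pi(\mathbf a)$. The other helper terms are nonnegative. Finally, Lemma 1(b) gives $\sum_k\lambda_{ik}w_i(s_{ik})\le|w_i|$. ∎

Let $\mathcal A$ be the set of actions. We use the standard guarantee for multiplicative weights [6], which gives each action probability proportional to an exponential of its cumulative payoff. For any T payoff vectors with entries in $[-Kb,Kb]$, its average payoff is at least that of the best fixed action minus $2Kb\sqrt{\ln|\mathcal A|/T}$.

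**Algorithm 1: Cosegmentation for a set P of counted images.**

1. Set $T=\lceil4K^4\ln|\mathcal A|/\varepsilon^2\rceil$, and let $p_1$ be uniform on $\mathcal A$.
2. For $t=1,\dots,T$:
   - Draw a list $\mathbf a^t$ of K independent actions from $p_t$, and let $\mathbf b^t$ be its first $K-1$ actions.
   - Obtain $p_{t+1}$ by multiplicative weights with payoff $g_t=g(\cdot\mid\mathbf b^t)$.
3. Among all the lists $\mathbf a^t$ and $\mathbf b^t$, take one with the largest Φ and return its partial placement.

Once the pairs $(s_i,\lambda_i)$ for $i\in P$ are fixed, payoff (6) is a constant plus a sum of separate functions of the helper pixels. Conditional on these pairs, $p_t$ is therefore a product distribution. We can sample from it, and compute b, by enumerating only these pairs. With n pixels in total and $K\le n$, the running time is $(n/\varepsilon)^{O(|P|)}$ times a polynomial in the input size and $1/\varepsilon$.

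*Proof of Theorem 3.* Given the earlier rounds, the actions in $\mathbf a^t$ are independent and identically distributed. Lemma 4(a) thus gives

$$K\,\mathbb E\langle p_t,g_t\rangle\le\mathbb E\bigl[\Phi(\mathbf a^t)-\tfrac12\Pi(\mathbf a^t)\bigr].$$

Apply the regret bound to each action $o_k$ of Lemma 4(b) and sum over k:

$$\frac KT\sum_t\langle p_t,g_t\rangle\ge\tfrac12F^P(O)-\tfrac32\varepsilon b-\frac1T\sum_t\bigl[\Phi(\mathbf b^t)+\tfrac12\Pi(\mathbf b^t)\bigr].$$

Adding a bidder cannot lower a price, so $\Pi(\mathbf b^t)\le\Pi(\mathbf a^t)$. Combining the two inequalities, the selected list satisfies

$$\mathbb E\,\Phi\ge\tfrac14F^P(O)-\varepsilon\,\mathrm{OPT}. \tag{7}$$

(a) We may assume $K\le\min_j|L_j|$. Let O be an optimal placement. By Lemma 1(a), $\sum_iF^{\{i\}}(O)=\mathrm{OPT}$.

Run Algorithm 1 for each $P=\{i\}$. Delete the labels absent from image i, and complete the others with unused helper candidates. This produces a placement without lowering any temperature in image i. By (7), the best of these M placements has expected value at least $(1/(4M)-\varepsilon)\mathrm{OPT}$. Rescale ε.

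(b) Let O be an optimal partial placement. For a uniformly random P and any $i\ne j$, the event $i\in P$, $j\notin P$ has probability 1/4. Some P therefore has $F^P(O)\ge\mathrm{OPT}_{\rm part}/4$. Try every P, apply (7), and rescale ε. ∎

## 5. Conclusion

Assuming SSEH and NP ⊄ BPP, the best randomized polynomial-time ratio for the CoSand objective lies between M − 1 and 4M for each fixed M ≥ 3. Assuming only P ≠ NP, no deterministic polynomial-time algorithm has a ratio independent of M. The constant factor of greedy submodular maximization [10] therefore does not carry over to the coupled objective, although a constant returns for fixed M when images may omit labels.

Our hard instances are not planar. The ratio for planar superpixel graphs, such as those built from [7], remains open, as does the exact leading constant.
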